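# Nearly minimax spectrotemporal denoising in polynomial time, beyond ideal thresholding in localized bases

Claude

*Autonomous unpublished manuscript*

**Spectrotemporal pursuit was proposed as a way around the time–frequency trade-off of windowed spectral analysis. We prove that its signal model permits such a gain, in the sense of worst-case denoising error, and that the gain can be computed. Consider T noisy samples of a sum of amplitude-modulated sinusoids. Assume that the square roots of the amplitudes' total variations, initial values included, have a bounded sum, and that the noise is sub-Gaussian with known scale. The number of components and their frequencies are unrestricted. We give a polynomial-time estimator with mean squared error $O(T^{-2/3}\log^{5/3}T)$. Up to the logarithm, this is the minimax rate for a single component of known frequency. We then consider all orthonormal bases and tight frames whose atoms have a bounded uncertainty product. Their best worst-case ideal thresholding risk is $T^{-3/5}$, up to logarithms, even if the frame is chosen with knowledge of the signal. A polynomial gap persists when the square root is replaced by any power $0<p<1$, although we prove near-minimaxity only for $p\le1/2$. The upper bounds extend to spike trains with independent bins whose log-rate follows the same model.**

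structured sparsity | uncertainty principle | minimax estimation | Hausdorff content | point processes

A recording that contains both sustained rhythms and abrupt changes has no natural window length. One response is to adapt the tiling of the time–frequency plane to the signal (1, 2). Another is to superpose atoms of different durations (3, 4). Ba, Babadi, Purdon, and Brown (5) introduced a state-space approach, spectrotemporal pursuit, whose priors favor a few oscillations with slowly or rarely changing amplitudes. Their prior for abrupt changes charges each oscillation the square root of its total variation. On the basis of examples, they argued that this structure overcomes the limits set by the uncertainty principle.

This raises two questions. Does the model permit a smaller error than the best adaptive tiling? If so, can that error be reached in polynomial time? The second question is a real obstacle. The square-root penalty is not convex, and ref. 5 guarantees only a stationary point. The dictionary is highly coherent, and for general ill-conditioned dictionaries efficient sparse estimators can fail to reach the optimal error (6).

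We answer both questions affirmatively. We determine the error exponent of ideal thresholding over all frames of localized atoms, and we construct an estimator with a strictly better exponent. For the square-root prior, that exponent is optimal. The estimator, which we call window-free pursuit, differs from the maximum a posteriori estimator of ref. 5. It takes only the data and the noise level as input. Its analysis assumes no frequency separation, no incoherence, and no randomness in the signal.

> **Significance**
>
> Structured spectral methods are often said to escape the compromise between time and frequency resolution. We give this statement a precise meaning and prove it for the signal class behind spectrotemporal pursuit. In the worst case over this class, a sequence of convex programs has smaller error, by a power of the record length, than ideal shrinkage in any orthonormal basis of well-localized atoms.

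## Toy Example

Take powers of two $s\ge8$, $N$, and $T$ with $sN\le T$, and put $P=T/N$ and $w=P/s$. Let $D$ be the periodic train of $N$ pulses of height $\sqrt{s/w}$ on the intervals $[jP,jP+w)$. Its energy is $sN$. Like the Dirac comb (7), $D$ is both a sum of pulses and a sum of harmonics. Let $D_0$ retain the harmonics of index $|k|\le50s$.

Multiply harmonic $k$ of $D_0$ by a random sign $\varepsilon_{|k|}$ to obtain a sustained chord $F$. Multiply pulse $j$ of $D$ by a random sign $\varepsilon'_j$ to obtain a click train $G$. All signs are independent. The toy signal is

$$F+G.\tag{1}$$

A long window resolves the chord and smears the clicks, and a short window does the reverse. In either case, the large coefficients have about the same magnitudes as those of $D$. The signal, however, has about twice the energy of $D$. We will show that no mixture of window lengths within one tight frame concentrates the missing half.

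## Theory: Window-Free Spectrotemporal Pursuit

**The Signal Model.** We observe $y=\mu+\xi\in\mathbb R^T$, where $T\ge4$ is a power of two. For a known $\sigma$, the noise satisfies

$$\mathbb E\,e^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|_2^2/2}\qquad\text{for all }a\in\mathbb R^T.\tag{2}$$

This includes white Gaussian noise of variance $\sigma^2$. For a complex amplitude $a$, let $V(a)=\sum_{t=1}^T|a(t)-a(t-1)|$, with $a(0)=0$. For $0<p\le1$, let $\mathcal S_p(R)$ be the set of real signals of the form

$$\mu_t=\sum_k a_k(t)\,e^{i\omega_kt},\qquad \sum_kV(a_k)^p\le R^p.\tag{3}$$

The sum is finite or countable, and the $\omega_k$ are arbitrary real numbers.

With its smoothing constant set to zero, the second log-prior of ref. 5 (their equation 7) is an affine function of $\sum_kV(a_k)^{1/2}$. Up to a constant factor in $R$, the class $\mathcal S_{1/2}(R)$ therefore contains the corresponding level set of that prior, for every window length and frequency grid.

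We identify times and frequencies with $\mathbb Z_T$, and write $|t|$ for the cyclic distance to zero. The unitary Fourier transform of $x$ is $\hat x$, and the *spectrum* of $x$ is the support of $\hat x$. The letter $C$ denotes absolute constants.

**The Benchmark: Ideal Thresholding with Localized Atoms.** For $\kappa\ge1$, call $\psi\in\mathbb C^T$ *$\kappa$-localized* if there are centers $\tau,f_0\in\mathbb Z_T$ and spreads $\Delta,\Phi\ge1$ such that

$$\sum_t|t-\tau|^2|\psi_t|^2\le\Delta^2\|\psi\|_2^2,\qquad \sum_fd(f)^2|\hat\psi(f)|^2\le\Phi^2\|\psi\|_2^2,\qquad \Delta\Phi\le\kappa T.\tag{4}$$

Here $d(f)=\min(|f-f_0|,|f+f_0|)$, which accommodates real atoms. Eq. 4 bounds the uncertainty product. Spikes, Fourier modes, smoothly windowed sinusoids of any length, and smooth wavelets all qualify.

A *$\kappa$-localized frame* is a finite family $\Psi$ of such atoms with $\sum_\psi|\langle x,\psi\rangle|^2=\|x\|_2^2$ for all $x$. Each atom may have its own shape, duration, and norm. The ideal thresholding risk (8) is

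$$\mathcal R(\mu,\Psi)=\frac1T\sum_{\psi\in\Psi}\min\big(|\langle\mu,\psi\rangle|^2,\ \sigma^2\|\psi\|_2^2\big).\tag{5}$$

Suppose that $\Psi$ is an orthonormal basis and the noise is white with variance $\sigma^2$. Then every estimator $\sum_\psi c_\psi\langle y,\psi\rangle\psi$ with nonrandom gains has mean squared error at least $\mathcal R/2$, even if the gains and the basis depend on $\mu$. For a redundant frame, Eq. 5 is the error of the ideal keep-or-discard rule, measured on the coefficients.

**Two Measures of Complexity.** A *band* $I$ is a cyclic interval of $|I|$ frequencies. We write $3I$ for the set of frequencies within distance $|I|$ of $I$. A band is *dyadic* if it has the form $[j\ell,(j+1)\ell)$ with $\ell$ a power of two.

For the weak part of a signal we use the norm

$$\|z\|_{\mathcal A}=\min\Big\{\sum_I\sqrt{|I|/T}\,\|z_I\|_1:\ z=\sum_Iz_I,\ z_I\text{ has spectrum in }I\Big\}.\tag{6}$$

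It plays the role of an $\ell_1$ norm over atoms of all durations. For a set $X$ of frequencies, the cost of matching $x$ on $X$ is

$$c(X;x)=\min\{\|z\|_{\mathcal A}:\hat z=\hat x\text{ on }X\}.$$

This is a seminorm in $x$ and is nondecreasing in $X$.

For the strong part we use the half-dimensional Hausdorff content of the spectrum,

$$H(h)=\min\Big\{\sum_j\sqrt{|I_j|}:\ \text{the bands }I_j\text{ cover the spectrum of }h\Big\}.\tag{7}$$

This quantity ignores amplitudes and is not convex.

**An Algorithm for Window-Free Pursuit.** The algorithm looks for bands that are too expensive to match in the norm of Eq. 6, and exempts them from shrinkage. It tests narrow bands first, so that one strong tone does not cause a wide band to be exempted.

**Input:** Observations $y$ and $\lambda=5\sigma\sqrt{\log T}$.

1. For each budget $M=1,2,4,\dots,T$, start from $E=\emptyset$. For $\ell=1,2,4,\dots,M$ in turn:
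   - Flag every dyadic band $I$ of length $\ell$ with $c(3I\setminus E;y)>12\lambda\sqrt{M\ell}$.
   - After all bands of this length have been tested, add $3I$ to $E$ for every flagged $I$.

   Record the final $E$ as a candidate.
2. Add $E=\mathbb Z_T$ to the candidates.
3. Over the candidates $E$, all $h$ with spectrum in $E$, and all $z$, minimize

$$\|y-h-z\|_2^2+12\lambda\|z\|_{\mathcal A}+8\lambda^2|E|.\tag{8}$$

**Output:** $\tilde\mu=\operatorname{Re}(h+z)$.

These steps require $O(T\log T)$ second-order cone programs of polynomial size. Additive errors of $\lambda$ in step 1 and $\lambda^2$ in step 3 change only the constants below. The running time is therefore polynomial in $T$ and $\log(2+\|y\|_2/\lambda)$.

**Analysis of the Error.** Although each program is convex, the output competes with a nonconvex criterion. Theorem 1 shows that for every $\mu$, under Eq. 2 and with probability at least $1-T^{-2}$,

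$$\|\tilde\mu-\mu\|_2^2\le C\log T\ \inf_{h,z}\Big\{\lambda^2+\lambda^2H(h)^2+\lambda\|z\|_{\mathcal A}+\|\mu-h-z\|_2^2\Big\}.\tag{9}$$

The square roots in the prior match those in Eq. 7. Theorem 2 uses this to show that, with $q=\max(p,1/2)$,

$$\sup_{\mu\in\mathcal S_p(R)}\frac{\mathbb E\|\tilde\mu-\mu\|_2^2}{T}\le C\log T\left[R^{\frac{2q}{1+q}}\Big(\frac{\lambda^2}T\Big)^{\frac1{1+q}}+\frac{\lambda^2}T\right].\tag{10}$$

Theorem 3 evaluates the benchmark. For fixed $p$, $R$, $\sigma$, and a sufficiently large constant $\kappa$, the worst-case rates up to logarithms are as follows.

| Class | Ideal risk, best localized frame | Window-free pursuit |
|---|---|---|
| $0<p<1/2$ | $T^{-(2-p)/(3-p)}$ | $T^{-2/3}$, minimax |
| $p=1/2$ | $T^{-3/5}$ | $T^{-2/3}$, minimax |
| $1/2<p<1$ | $T^{-(2-p)/(3-p)}$ | at most $T^{-1/(1+p)}$ |

Pursuit has the better exponent in every row. In the last row the difference is $(1-p)^2/[(1+p)(3-p)]$, which vanishes as the class becomes convex.

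## Toy Example Revisited

Take $s\asymp N\asymp T^{1/5}$ and $\sigma=1$. The toy signal then lies in $\mathcal S_{1/2}(C)$. For suitable signs, every $\kappa$-localized frame has total ideal risk $T\mathcal R$ at least of order $T^{2/5}/(\kappa\log^2T)$. By Eq. 10, window-free pursuit has total squared error $O(T^{1/3}\log^{5/3}T)$.

The frames fail because of Bessel's inequality. Atoms that concentrate the chord also capture $D$, and so do atoms that concentrate the clicks. A tight frame cannot count the energy of $D$ twice. The superposition in Eq. 8 has no such constraint.

## Application to Neural Spiking Activity

Ref. 5 also places its model on the logarithm of a firing rate. Suppose that the $y_t$ are independent Bernoulli variables with means $re^{\mu_t}$, where $\mu\in\mathcal S_p(R)$. Assume that $r>0$ and $R$ are fixed and known, with $re^R\le1$. Note that $|\mu_t|\le\sum_kV(a_k)\le R$.

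An amplitude is a combination of unit steps with total absolute weight $V(a)$, and a product of two steps is a step. Hence $V(ab)\le V(a)V(b)$. Expanding the exponential gives

$$e^\mu\in\mathcal S_p(R'),\qquad (R')^p=\sum_{j\ge0}\frac{R^{pj}}{(j!)^p}<\infty.$$

By Hoeffding's lemma, the noise $y-re^\mu$ satisfies Eq. 2 with $\sigma=1/2$, so Eq. 10 applies to the firing rate. Clip the estimate to $[re^{-R},re^R]$, divide by $r$, and take logarithms. This multiplies the squared error by at most $e^{2R}/r^2$. For $p\le1/2$, the spikes alone thus determine $\mu$ in polynomial time, with mean squared error $O(T^{-2/3}\log^{5/3}T)$.

## Discussion

**What the Comparison Establishes.** Under the square-root prior, unknown and colliding carriers cost only a logarithmic factor over one known carrier. Adaptive localized frames, in contrast, have the same worst-case exponent as a single well-chosen sliding window. Our results concern the signal $\mu$, because the components in Eq. 3 are not identifiable. The lower bound applies to atoms satisfying Eq. 4, so it does not cover, for example, long chirps.

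**Alternate Approaches.** Best-basis denoising competes with ideal thresholding over a library (2). For libraries of localized bases, Theorem 3 bounds what that oracle can achieve. Examples favoring superposition over a best basis appear in ref. 4, and Villemoes (9) compared the two in the Walsh model.

Standard guarantees for separating sinusoids from transients require limited sparsity or randomly placed components (10–12). Separation-free methods exist for Fourier-sparse, shift-invariant, and multiband signals (13–15), but their guarantees do not exploit sparse amplitude changes across an unrestricted number of carriers. The rate $T^{-2/3}$ for one function of bounded variation is classical (16). We know of no earlier polynomial-time estimator that attains it over $\mathcal S_{1/2}(R)$.

Several of our tools are borrowed. Reducing a sparse problem to a small unpenalized set plus an $\ell_1$ ball is an idea from preconditioned sparse regression (17, 18). There the set is found from the design, whereas here it is found from the observations. The packing property of optimal covers is standard in geometric measure theory (19). Our splitting around the carriers is in the spirit of the multifrequency Calderón–Zygmund decomposition (20). We also use Maurey's sampling argument (21).

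**Future Work.** We have not determined the best polynomial-time rate for $1/2<p<1$. It is also open whether a few reweighted smoother passes, as in ref. 5, can replace our cone programs.

## Appendix: The Oracle Inequality

**Theorem 1.** *Under Eq. 2, there is an event of probability at least $1-T^{-2}$, depending only on $\xi$, on which Eq. 9 holds for every $\mu\in\mathbb R^T$. The same bound holds for $\mathbb E\|\tilde\mu-\mu\|_2^2$.*

For a function $m$ of frequency, $mx$ denotes the signal with transform $m\hat x$. Call $m$ a *filter of width* $\ell\in[1,T]$ if $|m|\le1$, $m$ vanishes outside a band of length at most $C\ell$, and $m$ is $C/\ell$-Lipschitz. For example,

$$q_I(f)=\big(1-\operatorname{dist}(f,I)/|I|\big)_+$$

is a filter of width $|I|$ that equals 1 on $I$ and vanishes outside $3I$.

Let $k$ be the convolution kernel of a filter of width $\ell$. Apply Parseval's identity to $m$ and to its first difference, using $|1-e^{2\pi it/T}|\ge4|t|/T$. This gives

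$$\sum_t|k_t|^2\le C\ell/T,\qquad\sum_t|t|^2|k_t|^2\le CT/\ell.\tag{11}$$

Cauchy–Schwarz on the ranges $|t|\le T/\ell$ and $|t|>T/\ell$ yields $\|k\|_1\le C$. Filters are therefore bounded in $\|\cdot\|_1$, $\|\cdot\|_\infty$, and $\|\cdot\|_{\mathcal A}$. If $z$ has spectrum in a band $J$, then

$$\|mz\|_{\mathcal A}\le C\sqrt{\min(\ell,|J|)/T}\,\|z\|_1,\qquad \|z\|_{\mathcal A}\le\sqrt{|J|}\,\|z\|_2.\tag{12}$$

**Lemma 1.** *If $I$ runs over the dyadic bands of one length $\ell$, then $\sum_Ic(3I;z)^2\le C\|z\|_{\mathcal A}^2$.*

**Proof.** The square root of the sum is a seminorm in $z$. It thus suffices to bound the sum by $C(|J|/T)\|z\|_1^2$ when $z$ has spectrum in a band $J$. At most $C(1+|J|/\ell)$ terms are nonzero. By Eq. 12, each is at most $\|q_{3I}z\|_{\mathcal A}^2\le C\min(\ell,|J|)\|z\|_1^2/T$. ∎

**Lemma 2.** *For every $h$ there are a family $\mathcal I$ of dyadic bands and filters $\chi_I$ of width $|I|$, vanishing outside $3I$, such that*

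$$\sum_{I\in\mathcal I}\sqrt{|I|}\le3H(h),\qquad h=\sum_{I\in\mathcal I}\chi_Ih,\qquad \Big\|\sum_{I\in\mathcal I'}\chi_Iz\Big\|_{\mathcal A}\le C\|z\|_{\mathcal A}.$$

*The last bound holds for all $z$ and all $\mathcal I'\subseteq\mathcal I$.*

**Proof.** Choose a cover $\mathcal I$ of the spectrum of $h$ by dyadic bands that minimizes $\sum\sqrt{|I|}$. Any band of length $\ell$ is covered by two dyadic bands of length less than $2\ell$, which gives the first claim. By minimality, the bands are disjoint, and

$$\sum_{I\in\mathcal I,\ I\subseteq J}\sqrt{|I|}\le\sqrt{|J|}\qquad\text{for every dyadic band }J.\tag{13}$$

Order $\mathcal I$ by nonincreasing length and set $\chi_I=q_I\prod_{I'\text{ before }I}(1-q_{I'})$. These functions are nonnegative. Their sum is at most 1, and equals 1 on the cover. This gives the second claim.

For each $f$ and each length, at most four dyadic bands $I'$ have $f$ or $f+1$ in $3I'$. Summing a geometric series over lengths shows that $\chi_I$ is $8/|I|$-Lipschitz, so it is a filter of width $|I|$. In the same way, any sum of distinct $\chi_I$ with $|I|>\ell$ is $64/\ell$-Lipschitz.

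For the last claim, it suffices to prove the bound $C\sqrt{|J|/T}\|z\|_1$ when $z$ has spectrum in a band $J$. The terms with $|I|>|J|$ sum to a function $m$ for which $mq_J$ is a filter of width $|J|$. Because $mz=mq_Jz$, Eq. 12 bounds their contribution.

A term with $|I|\le|J|$ vanishes unless $3I$ meets $J$. Such bands lie in at most six dyadic bands with a common length in $[|J|,2|J|)$. By Eqs. 12 and 13, these terms contribute at most

$$C\sum\sqrt{|I|/T}\,\|z\|_1\le C\sqrt{|J|/T}\,\|z\|_1.\qquad∎$$

**Lemma 3.** *Let $M\le T$ be a power of two. Suppose that $y=h+z+e$, where*

$$3H(h)\le\sqrt M,\qquad\|z\|_{\mathcal A}\le\lambda M,\qquad\sum_{f\in X}|\hat e(f)|^2\le9\lambda^2M\ \text{ whenever }|X|\le3M.$$

*Then the candidate $E$ for budget $M$ satisfies $|E|\le CM\log T$ and $c(\mathbb Z_T\setminus E;\,h+z)\le C\lambda M$.*

**Proof.** Take $\mathcal I$ from Lemma 2. Then $\sum_{\mathcal I}\sqrt{|I|}\le\sqrt M$, and hence $\sum_{\mathcal I}|I|\le M$. For any band $I$ with $|I|\le M$, restrict $\hat e$ to $3I$ and apply Eq. 12 to obtain

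$$c(3I;e)\le6\lambda\sqrt{M|I|}.\tag{14}$$

Let $E_\ell$ be the current set just before length $\ell$ is tested, and let $E_{2M}=E$. Fix $\ell$. A band $I\in\mathcal I$ with $|I|<\ell$ has already been tested. If it was flagged, then $3I\setminus E_\ell$ is empty. Otherwise its cost was at most the threshold. In both cases Eq. 14 gives

$$c(3I\setminus E_\ell;\,h+z)\le18\lambda\sqrt{M|I|}.$$

Let $g_I$ attain this cost, and define

$$z_\ell=z+\sum_{I\in\mathcal I,\ |I|<\ell}\chi_I(g_I-z).$$

Lemma 2 and the boundedness of filters give

$$\|z_\ell\|_{\mathcal A}\le C\|z\|_{\mathcal A}+C\lambda\sqrt M\sum_{I\in\mathcal I}\sqrt{|I|}\le C\lambda M.\tag{15}$$

At frequencies outside $E_\ell$, the transform of $\chi_I(g_I-z)$ equals that of $\chi_Ih$. Therefore

$$h+z=z_\ell+\sum_{I\in\mathcal I,\ |I|\ge\ell}\chi_Ih\qquad\text{at frequencies outside }E_\ell.\tag{16}$$

For $\ell=2M$ the last sum is empty, which proves the cost bound.

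Now let $\ell\le M$, and consider the flagged bands $J$ of length $\ell$. Those for which $3J$ meets $3I$ for some $I\in\mathcal I$ with $|I|\ge\ell$ have total length at most $5\sum_{\mathcal I}|I|\le5M$.

For any other flagged $J$, Eq. 16 shows that $\hat y=\hat z_\ell+\hat e$ on $3J\setminus E_\ell$. The flag and Eq. 14 then force $c(3J;z_\ell)>6\lambda\sqrt{M\ell}$. By Lemma 1 and Eq. 15, there are at most $CM/\ell$ such bands.

Each of the $1+\log_2M$ lengths thus adds at most $CM$ frequencies to $E$. ∎

**Proof of Theorem 1.** *The noise event.* Let $\delta_t$ be the unit impulse at $t$. Consider the atoms $\varphi_{I,t}=\sqrt{T/|I|}\,q_I\delta_t$. There are at most $T^3$ of them, each has norm at most $\sqrt3$, and they include the Fourier modes. By Eq. 6, every $z$ is a combination of these atoms with total absolute weight at most $\|z\|_{\mathcal A}$.

Let $\mathcal G$ be the event that, for every $j\ge1$, the projection of $\xi$ on the span of any $j$ atoms has norm at most $\lambda\sqrt j$. Let $\Pi$ project onto the span of the real and imaginary parts of $j$ atoms. Averaging Eq. 2 over $a=\Pi g/(\sqrt2\sigma)$, with $g$ standard Gaussian, gives

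$$\mathbb E\exp\big(\|\Pi\xi\|_2^2/4\sigma^2\big)\le2^j.$$

Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le\sum_{j\ge1}(2T^{3-25/4})^j\le T^{-2}$. We now work on $\mathcal G$.

*Comparison with a candidate.* Let $(E^\circ,h^\circ,z^\circ)$ minimize Eq. 8, and let $(E',h',z')$ be any feasible triple. Write $\mu^\circ,\mu'$ for the corresponding sums $h+z$, and $\pi^\circ,\pi'$ for their penalties in Eq. 8. Put

$$v=\mu^\circ-\mu',\qquad n=|E^\circ\cup E'|,\qquad A=\|z^\circ\|_{\mathcal A}+\|z'\|_{\mathcal A}.$$

Suppose that $n\ge1$. Sample $n$ atoms independently from an expansion of $z^\circ-z'$, with probabilities proportional to the absolute weights. The resulting unbiased average has mean squared error at most $3A^2/n$. Hence there is a combination $g$ of $n$ atoms, with total absolute weight at most $A$, such that $r=z^\circ-z'-g$ satisfies $\|r\|_2\le A\sqrt{3/n}$.

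On $\mathcal G$ we have $|\langle\xi,r\rangle|\le2\sqrt3\lambda A$. Also, $v-r=h^\circ-h'+g$ lies in the span of at most $2n$ atoms. It follows that

$$|\langle\xi,v\rangle|\le\lambda\sqrt{2n}\,\big(\|v\|_2+A\sqrt{3/n}\big)+2\sqrt3\lambda A\le\lambda\sqrt{2n}\,\|v\|_2+6\lambda A.$$

The final bound also holds when $n=0$. Thus $2|\langle\xi,v\rangle|\le\|v\|_2^2/4+\pi^\circ+\pi'$.

Optimality gives

$$\|\mu^\circ-\mu\|_2^2\le\|\mu'-\mu\|_2^2+2|\langle\xi,v\rangle|+\pi'-\pi^\circ.$$

Because $\|v\|_2^2\le2\|\mu^\circ-\mu\|_2^2+2\|\mu'-\mu\|_2^2$, we obtain

$$\|\tilde\mu-\mu\|_2^2\le\|\mu^\circ-\mu\|_2^2\le3\|\mu'-\mu\|_2^2+4\pi'.\tag{17}$$

*Choice of the candidate.* Fix $h,z$ in Eq. 9. Let $M$ be the least power of two that is at least

$$\max\big\{1,\ 9H(h)^2,\ \|z\|_{\mathcal A}/\lambda,\ \|\mu-h-z\|_2^2/\lambda^2\big\}.$$

If $M>T$, use the triple $(\mathbb Z_T,\mu,0)$ in Eq. 17.

Otherwise put $e=\xi+\mu-h-z$. On $\mathcal G$ every $|\hat\xi(f)|$ is at most $\lambda$, so $e$ satisfies the hypothesis of Lemma 3. That lemma supplies a candidate $E'$ and a signal $z'$ such that $h'=h+z-z'$ has spectrum in $E'$ and $\pi'\le C\lambda^2M\log T$. For this triple, $\mu'=h+z$. In both cases Eq. 17 gives Eq. 9.

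*Expectation.* Comparison with $(\mathbb Z_T,y,0)$ always gives $\|\tilde\mu-y\|_2^2\le8\lambda^2T$. Eq. 2 implies $\mathbb E\|\xi\|_2^4\le C\sigma^4T^2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\lambda^2$ to the expected error. ∎

## Appendix: Rates for Amplitude-Modulated Oscillations

**Theorem 2.** *(i) Under Eq. 2, Eq. 10 holds for all $0<p\le1$ and $R>0$. (ii) For white Gaussian noise and fixed $R,\sigma>0$, there is $c>0$ such that, for all large $T$, every estimator has worst-case mean squared error at least $cT^{-2/3}$ over $\mathcal S_p(R)$.*

**Lemma 4.** *Let $x_t=a(t)e^{i\omega t}$ and $V=V(a)$. For every power of two $\ell$, we can write*

$$x=x^{(\ell)}+\sum_{\ell\le j<T/2}x^{[j]},$$

*where $j$ runs over powers of two. Here $x^{(\ell)}$ has spectrum in a band of length at most $4\ell$, and $\|x^{(\ell)}\|_\infty\le CV$. Each $x^{[j]}$ has spectrum in a band of length at most $8j$, and $\|x^{[j]}\|_1\le CVT/j$. Consequently,*

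$$\|x-x^{(\ell)}\|_{\mathcal A}\le CV\sqrt{T/\ell},\qquad\|x\|_{\mathcal A}\le CV\sqrt T.\tag{18}$$

**Proof.** Modulation by a Fourier mode preserves all the claims, so we may assume that $|\omega|\le\pi/T$. Because $|a|\le V$, the cyclic first difference $\nabla x$ satisfies $\|\nabla x\|_1\le(2+\pi)V$.

Let $m_j(f)=\min\{1,(2-|f|/j)_+\}$, which is identically 1 for $j\ge T/2$. Put $x^{(\ell)}=m_\ell x$ and $x^{[j]}=(m_{2j}-m_j)x$. The claims about spectra and the supremum norm follow directly.

The difference $m_{2j}-m_j$ is supported on $j<|f|<4j$. Hence

$$m(f)=\frac jT\cdot\frac{m_{2j}(f)-m_j(f)}{1-e^{-2\pi if/T}},\qquad m(0)=0,$$

is a filter of width $j$. Because $x^{[j]}=(T/j)\,m\nabla x$, the $\ell_1$ bound follows.

Summing $\|x^{[j]}\|_{\mathcal A}\le CV\sqrt{T/j}$ gives the first part of Eq. 18. For the second, take $\ell=1$ and apply Eq. 12 to $x^{(1)}$. ∎

**Proof of Theorem 2.** (i) Because $\mathcal S_p(R)\subseteq\mathcal S_q(R)$, we may assume that $\sum_kV(a_k)^q\le R^q$. Put

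$$u=\frac{R\sqrt T}\lambda,\qquad\theta=u^{q/(1+q)},\qquad b_k=\frac{V(a_k)\sqrt T}{\lambda\theta}.$$

Then $\sum_kb_k^q\le(u/\theta)^q=\theta$.

For each component with $b_k>1$, apply Lemma 4 with $\ell\in[b_k,2b_k)$ and assign $x^{(\ell)}$ to $h$. Let $z=\mu-h$. Because $\min(b,\sqrt b)\le b^q$ for $1/2\le q\le1$, we have

$$H(h)\le C\sum_{b_k>1}\sqrt{b_k}\le C\theta,\qquad\|z\|_{\mathcal A}\le C\lambda\theta\sum_k\min(b_k,\sqrt{b_k})\le C\lambda\theta^2.$$

Theorem 1 bounds the expected squared error by $C\lambda^2(1+\theta^2)\log T$, which is Eq. 10.

(ii) This is the usual hypercube argument. Divide time into $n$ equal blocks, and give $\mu$ independent uniform values $\pm\sigma\sqrt{n/T}$ on them. This is one component of frequency zero, with variation at most $2\sigma n^{3/2}/\sqrt T$. It lies in $\mathcal S_p(R)$ for a suitable power of two $n\asymp T^{1/3}$. Each sign is observed at unit signal-to-noise ratio, so the Bayes mean squared error is a positive constant times $\sigma^2n/T$. ∎

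## Appendix: The Limit of Localized Frames

**Theorem 3.** *Fix $0<p<1$ and $R,\sigma>0$. There are $c_1,c_2>0$, depending only on these parameters, such that the following hold for all large $T$.*

*(i) There is $\mu\in\mathcal S_p(R)$ such that, for every $\kappa\ge1$ and every $\kappa$-localized frame $\Psi$,*

$$\mathcal R(\mu,\Psi)\ge\frac{c_1}{\kappa\log^2T}\,T^{-\frac{2-p}{3-p}}.$$

*(ii) There is a $C$-localized frame $\Psi$, generated by a single sliding window, such that*

$$\sup_{\mu\in\mathcal S_p(R)}\mathcal R(\mu,\Psi)\le c_2\,T^{-\frac{2-p}{3-p}}\log T.$$

We use the notation of *Toy Example*. Each pulse of $D$ has $\ell_1$ norm $\sqrt P$. The spectrum of $D$ lies on the multiples $kN$ with $|k|\le P/2$. Summing a geometric series gives

$$|\hat D(kN)|\le\sqrt N\min\Big(1,\frac s{2|k|}\Big),\qquad\text{so}\qquad\|D-D_0\|_2^2\le\frac{sN}{100}.\tag{19}$$

**Lemma 5.** *The signs can be chosen so that $\langle F,G\rangle\ge0$ and, for every $\kappa\ge1$ and every $\kappa$-localized $\psi$,*

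$$|\langle F+G,\psi\rangle|\le|\langle D,\psi\rangle|+|\langle D-D_0,\psi\rangle|+C\sqrt\kappa\,\log T\,\|\psi\|_2.$$

**Proof.** *A spectrogram bound.* Normalize $\|\psi\|_2=1$, and enlarge $\Delta$ in Eq. 4 so that $\Delta\Phi=\kappa T$. Let $L=\lceil T/(8\Phi)\rceil$, and let $u$ be the unit-norm window proportional to $(L-|t|)_+$. It is supported on $|t|<T/(8\Phi)$ and satisfies $\|u\|_\infty\le C/\sqrt L$. Because $\|\nabla u\|_2\le C/L$, it also satisfies $\sum_f|f|^2|\hat u(f)|^2\le C\Phi^2$.

Define $Sx(t,f)=\sum_rx_ru_{r-t}e^{-2\pi ifr/T}$. Parseval's identity gives

$$\frac1T\sum_f|Sx(t,f)|^2=\sum_r|x_r|^2u_{r-t}^2,\qquad\frac1T\sum_t|Sx(t,f)|^2=\sum_g|\hat x(g)|^2|\hat u(g-f)|^2.\tag{20}$$

In particular, $S/\sqrt T$ is an isometry. Put

$$\rho(t,f)=1+\frac{|t-\tau|^2}{\Delta^2}+\frac{d(f)^2}{\Phi^2}.$$

Eqs. 4 and 20 give $T^{-1}\sum_{t,f}\rho|S\psi|^2\le C$. By Cauchy–Schwarz,

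$$|\langle x,\psi\rangle|^2\le C\,\Gamma(x),\qquad\Gamma(x)=\frac1T\sum_{t,f}\frac{|Sx(t,f)|^2}{\rho(t,f)}.\tag{21}$$

Comparison with integrals gives

$$\sum_t\frac1\rho\le\frac{C\Delta}{1+d(f)/\Phi},\qquad\sum_f\frac1\rho\le\frac{C\Phi}{1+|t-\tau|/\Delta},\qquad\frac1T\sum_{t,f}\frac1\rho\le C\kappa\log T.\tag{22}$$

*Choice of signs.* Suppose that $\Phi\le N$. Then $L\ge P/8$, and a window meets at most $CL/P$ pulses. Each contributes at most $C\sqrt{P/L}$ to $SG(t,f)$. Thus $SG(t,f)$ is a sum of independent signs whose coefficients have squared moduli summing to at most $C$.

Suppose that $\Phi>N$. Then $u$ is supported on fewer than $P$ consecutive samples, so $\sum_{k\bmod P}|\hat u(f-kN)|^2=1/N$. Harmonic $k$ contributes a term of modulus at most $\sqrt N\,|\hat u(f-kN)|$ to $SF(t,f)$. After grouping $k$ with $-k$, we see that $SF(t,f)$ is a sum of the same kind.

Apply Hoeffding's inequality and a union bound over the at most $T^3$ triples $(L,t,f)$. This yields one choice of signs for which all these sums are at most $C\sqrt{\log T}$ in modulus. Reversing all $\varepsilon'_j$ if necessary gives $\langle F,G\rangle\ge0$. By Eq. 22,

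$$\Gamma(G)\le C\kappa\log^2T\ \text{ if }\Phi\le N,\qquad\Gamma(F)\le C\kappa\log^2T\ \text{ if }\Phi>N.\tag{23}$$

*Long atoms: $\Phi\le N$.* Let $k_0N$ be a multiple of $N$ nearest to $f_0$, and put $x=F-\varepsilon_{|k_0|}D_0$. If $|k_0|>50s$, either sign may be used. The spectrum of $x$ consists of multiples $g\ne\pm k_0N$ of $N$. These satisfy $|\hat x(g)|^2\le4N$ and $\sum_g1/d(g)\le C(\log T)/N$.

The function $|Sx(\cdot,f)|$ has period $P\le\Delta$, and $\rho(\cdot,f)$ changes by at most a constant factor over one period. Eqs. 20 and 22 therefore give

$$\Gamma(x)\le\frac{C\Delta}T\sum_g|\hat x(g)|^2\sum_f\frac{|\hat u(g-f)|^2}{1+d(f)/\Phi}.$$

Because $d(g)\le d(f)+|g-f|$, we have $(1+d(f)/\Phi)^{-1}\le(\Phi+|g-f|)/d(g)$. The inner sum is thus at most $C\Phi/d(g)$, and $\Gamma(x)\le C\kappa\log T$. The lemma follows in this case from $F+G=\pm D_0+x+G$ and Eqs. 21 and 23.

*Short atoms: $\Phi>N$.* Let $j_0P$ be a multiple of $P$ nearest to $\tau$, and put $x=G-\varepsilon'_{j_0}D$. This signal vanishes on pulse $j_0$.

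Both the pulse width and the window radius are at most $P/8$. A window centered at $t$ therefore meets at most one pulse. If it meets pulse $j\ne j_0$, then $|t-\tau|\ge|jP-\tau|/2$. For such $t$, $\max_f|Sx(t,f)|$ is at most twice the convolution of that pulse with $u$. By Young's inequality, the convolution has squared $\ell_2$ norm at most $P$. Eq. 22 now gives

$$\Gamma(x)\le\frac{C}{T}\sum_{j\ne j_0}\frac{P\,\Phi\Delta}{|jP-\tau|}\le C\kappa\log T.$$

The lemma follows from $F+G=\pm D+x+F$ and Eqs. 21 and 23. ∎

**Proof of Theorem 3.** (i) Let $s$ and $N$ be the largest powers of two not exceeding $T^{p/(3-p)}$ and $T^{(1-p)/(3-p)}$, respectively. For large $T$ we have $s\ge8$ and $sN\le T$.

The chord $F$ consists of at most $101s$ components with constant amplitudes of modulus at most $\sqrt{N/T}$. Its contribution to the sum in Eq. 3 is at most $101s(N/T)^{p/2}\le101$. The click train $G$ is one component of frequency zero, with variation at most $3sN^{3/2}/\sqrt T\le3$. Thus $\mu=\gamma(F+G)$ lies in $\mathcal S_p(R)$ for a constant $\gamma\in(0,\sigma]$ that depends only on $p,R,\sigma$.

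Fix a $\kappa$-localized frame $\Psi$. Let $\Psi_1$ contain the atoms with $|\langle F+G,\psi\rangle|>\|\psi\|_2$, and put $m=\sum_{\Psi_1}\|\psi\|_2^2$. Let $\beta=C\sqrt\kappa\log T$ be the factor in Lemma 5. That lemma, Minkowski's inequality, the frame identity, and Eq. 19 give

$$\Big(\sum_{\psi\in\Psi_1}|\langle F+G,\psi\rangle|^2\Big)^{1/2}\le1.1\sqrt{sN}+\beta\sqrt m.$$

On the other hand, $\|F+G\|_2^2\ge\|D_0\|_2^2+\|D\|_2^2\ge1.99\,sN$. So either $m\ge sN/(100\beta^2)$, or the atoms outside $\Psi_1$ carry energy at least $(1.99-1.2^2)sN>sN/2$. In both cases,

$$T\,\mathcal R(\mu,\Psi)\ge\gamma^2\Big(m+\sum_{\psi\notin\Psi_1}|\langle F+G,\psi\rangle|^2\Big)\ge\frac{\gamma^2sN}{C\kappa\log^2T}.$$

Because $sN\ge T^{1/(3-p)}/4$, this proves (i).

(ii) Keep the same $N$. For $j$ modulo $T/N$, let $g_j(f)=\cos\big(\pi|f-jN|/2N\big)$ when $|f-jN|\le N$, and let $g_j(f)=0$ otherwise. These are filters of width $N$, and $\sum_jg_j^2=1$.

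The atoms $g_j\delta_t$ therefore form a tight frame generated by one sliding window. Each has squared norm $N/T$ and is $C$-localized by Eq. 11. The coefficients of a signal $x$ are $(g_jx)_t$.

Apply Lemma 4 with $\ell=N$ to every component of $\mu$. Let $h$ be the sum of the parts $x^{(N)}$, and let $z=\mu-h$. The spectrum of each $x^{(N)}$ meets the supports of at most $C$ filters $g_j$. The spectrum of each piece $x^{[\ell]}$ with $\ell\ge N$ meets at most $C\ell/N$ of them. Using the subadditivity of $|\cdot|^p$ and $\sum_kV(a_k)\le R$, we obtain

$$\sum_{j,t}|(g_jh)_t|^p\le CTR^p,\qquad\sum_{j,t}|(g_jz)_t|\le\frac{CRT\log T}N.$$

Put $\eta=\sigma\sqrt{N/T}$. The inequality $\min(|a+b|^2,\eta^2)\le4\eta^{2-p}|a|^p+4\eta|b|$ yields

$$\mathcal R(\mu,\Psi)\le C\eta^{2-p}R^p+\frac{C\eta R\log T}N.$$

Because $N\asymp T^{(1-p)/(3-p)}$ and $\eta\asymp T^{-1/(3-p)}$, both terms obey the bound in (ii). ∎
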